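# A Short Convergence Proof for a Three-Term Subspace Gradient Method on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Yao, Wu, Yang, and Xu for their three-term subspace method TCGS, applied to a uniformly convex function with Lipschitz gradient. A cancellation in the linear system for the search direction bounds each gradient by two directional derivatives, and the line search forces both to zero. As in the original analysis, we consider runs in which the line search succeeds and every accepted step satisfies the sufficient decrease inequality. The standard Wolfe conditions then suffice in place of the strong ones, and the whole sequence converges R-linearly. An exact example shows that the decrease inequality cannot be dropped for accelerated steps.

## 1. Introduction

Conjugate gradient (CG) methods and their three-term variants are standard tools for the unconstrained problem

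$$
\min_{x\in\mathbb R^n} f(x), \tag{1}
$$

where $f$ has a continuous gradient $g=\nabla f$. Their basic iteration is

$$
x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge 0. \tag{2}
$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. A classical CG direction has two terms:

$$
d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{3}
$$

Given $0<\rho\le\sigma<1$, a step size $\alpha_k>0$ satisfies the Wolfe conditions [1] if

$$
f(x_k+\alpha_kd_k)\le f_k+\rho\alpha_kg_k^Td_k, \tag{4}
$$

$$
g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{5}
$$

The strong Wolfe conditions replace (5) by

$$
|g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|. \tag{6}
$$

Convergence proofs for these methods usually start from Zoutendijk's estimate [2]. In [3], Dai et al. combined the estimates of two consecutive iterations. They showed, under standard assumptions, that descent directions of the form (3) with strong Wolfe steps give $\liminf\|g_k\|=0$ whenever $\sum\|d_k\|^{-2}=\infty$. In [4], Dai and Liao applied this criterion to their method on uniformly convex functions by bounding $\|d_k\|$.

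Subspace techniques lead to more general directions. In [5], Yuan and Stoer minimized a quadratic model over the span of $g_{k+1}$ and $s_k$. Andrei [6] used $y_k$ as a third vector. In [7], Yao et al. used $g_k$ instead and called the resulting method TCGS. Their main result [7, Theorem 1] is that TCGS with strong Wolfe steps gives $\liminf\|g_k\|=0$ on uniformly convex functions with Lipschitz gradient.

The proof in [7], the only one known to us, comes after five lemmas. It estimates the explicit coefficient formulas in two cases to show that $\|d_k\|$ is bounded. To finish, it needs the criterion above for three-term directions. That criterion is stated without proof [7, Lemma 5], and the argument of [3] relies on the two-term form (3).

Our proof replaces this chain by the single inequality

$$
\|g_{k+1}\|\le K\,\frac{|g_{k+1}^Td_k|}{\|d_k\|}+(K+1)\,\frac{|g_{k+1}^Td_{k+1}|}{\|d_{k+1}\|},
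$$

where $K$ depends only on the Lipschitz and convexity constants. It needs no convergence criterion, a priori gradient bound, or explicit formula for the direction, and it treats both cases together. The pairing of consecutive directions is an idea of [3], and we bound the coefficient of $s_k$ as in [4]. Our contribution is to control the third term through the cancellation (20), which makes this direct argument possible.

TCGS also rescales each step by the acceleration scheme of [8], while the analysis in [7] applies the decrease inequality (4) to the accepted iterate. We state this requirement explicitly as (13). It is automatic for the iteration (2), and without it the theorem is false for the accelerated iteration.

Sections 2 and 3 recall the direction and the algorithm. Section 4 contains the proof. Section 5 gives the example showing that (13) cannot be omitted.

## 2. The Search Direction

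Let $\Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k,g_k\}$. The direction of [7] is

$$
d_{k+1}=-g_{k+1}+a_ks_k+b_kg_k, \tag{7}
$$

with coefficients chosen as follows.

*Case I.* $\dim\Omega_{k+1}=3$. The pair $(a_k,b_k)$ solves

$$
a_k\,s_k^Ty_k+b_k\,g_k^Ty_k=g_{k+1}^Ty_k-g_{k+1}^Ts_k, \tag{8}
$$

$$
a_k\,g_k^Ty_k+b_k\,\eta_k=\omega_k-g_{k+1}^Tg_k. \tag{9}
$$

Here $\eta_k$ is a curvature estimate of Barzilai–Borwein type, and $\omega_k=g_{k+1}^TBg_k$, where $B$ is the BFGS update of the identity matrix. Explicitly,

$$
\eta_k=\frac32\,\frac{\|y_k\|^2\|g_k\|^2}{s_k^Ty_k},\qquad
\omega_k=g_{k+1}^Tg_k+\frac{(g_{k+1}^Ty_k)(g_k^Ty_k)}{s_k^Ty_k}-\frac{(g_{k+1}^Ts_k)(g_k^Ts_k)}{\|s_k\|^2}. \tag{10}
$$

*Case II.* $\dim\Omega_{k+1}\le2$. Now $b_k=0$ and $a_k=(g_{k+1}^Ty_k-g_{k+1}^Ts_k)/s_k^Ty_k$. This rule is given in [7] for dimension two, and we also use it for dimension one.

Equations (7) and (8) hold in both cases.

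## 3. The TCGS Algorithm

The line search produces a trial point $z_k=x_k+\alpha_kd_k$. The next iterate is

$$
x_{k+1}=x_k+\gamma_k\alpha_kd_k,\qquad \gamma_k>0. \tag{11}
$$

The choice $\gamma_k=1$ gives (2). Andrei's acceleration [8] uses the secant factor

$$
\hat\gamma_k=\frac{-g_k^Td_k}{(g(z_k)-g_k)^Td_k}. \tag{12}
$$

We allow any $\gamma_k>0$ for which

$$
f_k-f_{k+1}\ge-\rho\alpha_kg_k^Td_k. \tag{13}
$$

This is the first inequality of [7, equation (29)]. For $\gamma_k=1$, it is just (4). It can therefore always be enforced by keeping $z_k$ whenever the accelerated point fails the test.

**Algorithm 1 (TCGS).**

- *Step 1:* choose $x_0$, and put $d_0=-g_0$ and $k=0$.
- *Step 2:* stop if $g_k=0$.
- *Step 3:* find $\alpha_k>0$ satisfying (4) and either (5) or (6).
- *Step 4:* define $x_{k+1}$ by (11), subject to (13).
- *Step 5:* form $d_{k+1}$ as in Section 2.
- *Step 6:* increase $k$ by one and return to Step 2.

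Like [7, Theorem 1], our results concern an infinite sequence generated by the algorithm. Thus the step sizes exist and the formulas are defined. In particular, $g_k$, $s_k$, and $d_k$ are nonzero.

## 4. Convergence Analysis

We use the hypotheses of [7, Theorem 1].

**Assumption 1.** The set $D=\{x: f(x)\le f_0\}$ is bounded.

**Assumption 2.** For some $L>0$ and all $x,x'\in\mathbb R^n$,

$$
\|g(x')-g(x)\|\le L\|x'-x\|. \tag{14}
$$

**Assumption 3** (uniform convexity). For some $\mu>0$ and all $x,x'\in\mathbb R^n$,

$$
(g(x')-g(x))^T(x'-x)\ge\mu\|x'-x\|^2. \tag{15}
$$

By Assumption 1, $f$ is bounded below. Integrating (15) along a segment gives

$$
f(x')\ge f(x)+g(x)^T(x'-x)+\tfrac\mu2\|x'-x\|^2, \tag{16}
$$

and applying (14) and (15) to consecutive iterates gives

$$
s_k^Ty_k\ge\mu\|s_k\|^2,\qquad \mu\|s_k\|\le\|y_k\|\le L\|s_k\|. \tag{17}
$$

Denote the absolute slopes of $f$ at the start and at the end of step $k$ by

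$$
p_k=\frac{|g_k^Ts_k|}{\|s_k\|}=\frac{|g_k^Td_k|}{\|d_k\|},\qquad q_k=\frac{|g_{k+1}^Ts_k|}{\|s_k\|}. \tag{18}
$$

**Lemma 1.** *Under Assumptions 2 and 3, the iterates of Algorithm 1 satisfy*

$$
\|g_{k+1}\|\le Kq_k+(K+1)p_{k+1},\qquad K=\frac{L+5}{\mu}. \tag{19}
$$

*Proof.* In Case I, multiply (9) by $s_k^Ty_k$ and subtract $g_k^Ty_k$ times (8). The terms $(g_{k+1}^Ty_k)(g_k^Ty_k)$ cancel, leaving

$$
b_k\Big(\tfrac32\|g_k\|^2\|y_k\|^2-(g_k^Ty_k)^2\Big)=(g_{k+1}^Ts_k)\;g_k^T\Big(y_k-\frac{s_k^Ty_k}{\|s_k\|^2}\,s_k\Big). \tag{20}
$$

The factor multiplying $b_k$ is at least $\frac12\|g_k\|^2\|y_k\|^2$. The last vector on the right is an orthogonal projection of $y_k$, so its norm is at most $\|y_k\|$. Hence

$$
\|b_kg_k\|\le\frac{2|g_{k+1}^Ts_k|}{\|y_k\|}\le\frac2\mu\,q_k. \tag{21}
$$

This also holds in Case II, where $b_k=0$. By (8), (17), and the first inequality in (21),

$$
\|a_ks_k\|\le\frac{|g_{k+1}^Ty_k|+3|g_{k+1}^Ts_k|}{\mu\|s_k\|}\le\frac{L+3}{\mu}\,\|g_{k+1}\|. \tag{22}
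$$

Since $q_k\le\|g_{k+1}\|$, these bounds give $\|d_{k+1}\|\le(K+1)\|g_{k+1}\|$. Taking the inner product of (7) with $g_{k+1}$, we obtain

$$
\begin{aligned}
\|g_{k+1}\|^2&=a_k\,g_{k+1}^Ts_k+b_k\,g_{k+1}^Tg_k-g_{k+1}^Td_{k+1}\\
&\le\|a_ks_k\|\,q_k+\|b_kg_k\|\,\|g_{k+1}\|+\|d_{k+1}\|\,p_{k+1}\\
&\le\big(Kq_k+(K+1)p_{k+1}\big)\,\|g_{k+1}\|. \qquad\square
\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, with standard or strong Wolfe steps and with accepted iterates satisfying (13). Then*

$$
\lim_{k\to\infty}\|g_k\|=0.
$$

*Proof.* By convexity and (4), $\alpha_kg_k^Td_k\le f(z_k)-f_k\le\rho\alpha_kg_k^Td_k$. Hence $g_k^Td_k\le0$, and so (6) implies (5).

Next comes the classical estimate of [1, 2]. By (5) and (14),

$$
(1-\sigma)\,p_k\|d_k\|\le(g(z_k)-g_k)^Td_k\le L\alpha_k\|d_k\|^2,
$$

and then (13) gives

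$$
f_k-f_{k+1}\ge\rho\alpha_k\|d_k\|\,p_k\ge c\,p_k^2,\qquad c=\frac{\rho(1-\sigma)}{L}. \tag{23}
$$

Since $f$ is bounded below, $p_k\to0$.

Finally, (16) and $f_{k+1}\le f_k$ give $\frac\mu2\|s_k\|\le p_k$. Therefore

$$
q_k\le p_k+\|y_k\|\le(1+2L/\mu)\,p_k\to0. \tag{24}
$$

Both terms on the right of (19) tend to zero. $\square$

This completes the proof of the theorem of [7], with a limit in place of the lower limit. In the setting of (2), (4), and (6), the last step is even shorter, because (6) says directly that $q_k\le\sigma p_k$.

The same inequalities also give a rate.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $x^*$ be the minimizer of $f$. There is $\theta\in(0,1)$, depending only on $L,\mu,\rho,\sigma$, such that*

$$
\tfrac\mu2\|x_k-x^*\|^2\le f_k-f(x^*)\le\theta^{\lfloor k/2\rfloor}\big(f_0-f(x^*)\big).
$$

*Proof.* Put $e_k=f_k-f(x^*)$, which is nonincreasing. Taking $x=x^*$ in (16) gives the first inequality. Minimizing both sides of (16) over $x'$ gives $2\mu e_k\le\|g_k\|^2$.

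Let $C=\big(K^2(1+2L/\mu)^2+(K+1)^2\big)/c$. By (19), (24), the Cauchy–Schwarz inequality, and (23),

$$
2\mu e_{k+2}\le2\mu e_{k+1}\le\|g_{k+1}\|^2\le Cc\,(p_k^2+p_{k+1}^2)\le C(e_k-e_{k+2}).
$$

Thus $e_{k+2}\le\theta e_k$ with $\theta=C/(C+2\mu)$. $\square$

*Remark 1.* The proof of Theorem 1 uses convexity only on the segments $[x_k,z_k]$ and $[x_k,x_{k+1}]$. It therefore suffices to assume (15) on a convex set containing the iterates and trial points.

For strong Wolfe steps along descent directions with $\gamma_k\in\{1,\hat\gamma_k\}$ and (13), it even suffices to assume (15) for $x,x'\in D$. All $x_k$ and $z_k$ then lie in $D$, so only (24) needs another argument. If $\gamma_k=1$, then $q_k\le\sigma p_k$ by (6). If $\gamma_k=\hat\gamma_k$, the denominator in (12) is at least $\mu\alpha_k\|d_k\|^2$, so $\|s_k\|\le p_k/\mu$ and (24) follows as before.

## 5. A Numerical Example

This section is not needed for the proof. It shows, in exact arithmetic, that TCGS can cycle if the factor (12) is always accepted without checking (13). The construction borrows from known cycles of the heavy-ball method: the piecewise quadratic example of Lessard et al. [9] and the symmetric cycles of Goujaud et al. [10].

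Let $h:\mathbb R\to\mathbb R$ interpolate the following values linearly, and extend it continuously with slope $1/3$ outside $[0,45]$.

| $t$ | 0 | 6 | 30 | 33 | 36 | 45 |
|---|---|---|---|---|---|---|
| $h(t)$ | −10 | −8 | −5 | −4 | 12 | 15 |

Let $H'=h$, and define $f(u,v,w)=H(u)+H(v)+H(w)$ on $\mathbb R^3$. All slopes of $h$ lie in $[1/8,16/3]$, so Assumptions 1–3 hold. Take any parameters with $0<\rho\le4/5\le\sigma<1$, and set

$$
x_0=(0,30,45),\qquad g_0=(-10,-5,15),\qquad d_0=-g_0,\qquad \alpha_0=\tfrac35.
$$

Then $z_0=(6,33,36)$ and $g(z_0)=\frac45g_0$, so (6) holds. Condition (4) holds as well, since convexity gives

$$
f(z_0)-f_0\le\alpha_0\,g(z_0)^Td_0=\tfrac45\,\alpha_0\,g_0^Td_0.
$$

Formula (12) gives $\hat\gamma_0=5$. Accepting this factor yields

$$
x_1=(30,45,0),\quad g_1=(-5,15,-10),\quad s_0=(30,15,-45),\quad y_0=(5,20,-25).
$$

Here $\dim\Omega_1=2$ and $g_1^Ty_0=g_1^Ts_0=525$. Hence $a_0=b_0=0$ and $d_1=-g_1$.

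Thus $(x_1,d_1)=(Px_0,Pd_0)$, where $P(u,v,w)=(v,w,u)$. The map $P$ is orthogonal and preserves $f$, so the computation repeats with $\alpha_k=3/5$. We obtain $x_k=P^kx_0$ and $\|g_k\|^2=350$ for every $k$.

Every $\alpha_k$ satisfies the strong Wolfe conditions, yet the gradients stay away from zero. The statement of [7, Theorem 1] therefore needs a condition on the accepted iterates, such as the inequality (13) used in its analysis. Since $f_k$ is constant in this example, requiring only $f_{k+1}\le f_k$ would not be enough.

## 6. Conclusion

For uniformly convex functions with Lipschitz gradient, the convergence of TCGS follows from one lemma and the usual line search estimates. The coefficient of the third term is a multiple of $g_{k+1}^Ts_k$, which lets us bound the gradient by the slopes along the incoming and outgoing directions. Every infinite run with Wolfe steps and the decrease (13) then converges R-linearly. Without (13), the accelerated iteration can cycle.
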